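# Regression assisted inference with finite-sample coverage in paired experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression adjustment in a paired experiment is usually justified by a central limit theorem. That argument guarantees nothing at the sample size in hand, and it fails when a few pairs contribute a fixed share of the variance. We give a finite-sample version of the limit theorem for regression assisted estimators of the sample average treatment effect. We then show that a closed-form critical value makes the least squares confidence interval valid at every sample size, for arbitrary covariates and arbitrary effect heterogeneity, with no bound on the outcomes or their moments. The only assumption is that no single pair contributes more than a certain share of the residual variance. Under the usual regularity conditions the new critical value converges to the normal one, so the guarantee is asymptotically free. We determine the largest share for which any interval can have both properties. At the 95% level it is about 16%.

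## 1 Introduction

Pairing rarely removes all covariate differences between treated and control individuals, and investigators commonly adjust for what remains by least squares. Building on Imai (2008) and Lin (2013), Fogarty (2018) justified this practice using randomization alone. His Theorem 1 shows that two regression assisted estimators are asymptotically Gaussian, with variance no larger than that of the difference in means. His Theorem 2 shows that their usual standard errors are asymptotically conservative. Both results assume a fixed number of covariates, bounded fourth moments and convergent second moments.

Later work has widened the asymptotic theory. Liu and Yang (2020) treat stratified designs, and Wu and Gagnon-Bartsch (2021) study leave-one-out adjustment in pairs. Lei and Ding (2021) and Lu et al. (2023) allow many covariates under complete randomization. Chen and Feng (2026) prove asymptotic validity of the paired regression interval with high leverages and one dominant residual, provided no pair's effect deviates greatly from the average. Chen et al. (2026) study limits of the studentized statistic when a few units dominate the outcome variation.

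Finite-sample guarantees under effect heterogeneity have required further information. Sandoval et al. (2026) and Freidling (2026) derive Hoeffding and Bernstein type intervals, which rest on known bounds for the outcomes. Zhang (2026) treats binary outcomes. The intervals of Song (2025) allow regression adjustment but depend on unobserved population quantities. Under independent sampling, finite-sample validity has been reconciled with the asymptotic length of the normal interval by Romano and Wolf (2000), given bounded support, and by Derumigny et al. (2025), given a bound on the kurtosis. Some restriction is unavoidable, for the reason identified by Bahadur and Savage (1956): an extreme value may go unobserved.

In what follows we find how weak the restriction can be in a paired experiment. Theorem 1 is a nonasymptotic statement from which Fogarty's Theorem 1 follows. Theorems 2 and 3 replace asymptotic conservativeness by coverage at every sample size, with no first-order increase in length. The guarantee covers populations for which the central limit theorem is false. Corollary 1 and Theorem 4 give a necessary and sufficient condition for such a guarantee, including its constant.

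## 2 A paired experiment and its least squares fit

There are $n$ pairs. Let $V_i=1$ if the first member of pair $i$ is treated and $V_i=-1$ otherwise. The $V_i$ are independent and uniform on $\{-1,1\}$, while potential outcomes and covariates are fixed. Let $\Delta_i$ be the average of the two treatment effects in pair $i$. Call the mean of an individual's two potential outcomes that individual's level, and let $\eta_i$ be the first member's level minus the second's. With $V=\operatorname{diag}(V_1,\dots,V_n)$, the observed treated-minus-control differences are
$$Y=\Delta+V\eta .$$
The estimand is $\bar\tau=n^{-1}e^T\Delta$, where $e$ is the vector of ones.

Let $D$ be the $n\times K_D$ matrix of within-pair differences in covariates. Let $M$ be the $n\times K_M$ matrix of centred pair averages, so that $M^Te=0$. The two matrices may use different transformations of the covariates. Both have full column rank, either may be empty, and $\nu=n-K_D-K_M-1\ge1$. Put $A=(VD,M)$ and $X=(e,A)$, and write $H_D,H_M,H_A,H_X$ for the hat matrices.

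Regress $Y$ on $X$, and let $\hat r$ be the residual vector. The intercept and its conventional squared standard error are
$$\hat\tau=\frac{e^T(I-H_A)Y}{N},\qquad S^2=\frac{\|\hat r\|^2}{\nu N},\qquad N=e^T(I-H_A)e .$$
This is Fogarty's $\hat\tau_{R2}$, and it is his $\hat\tau_{R1}$ when $M$ is empty. We use the observable quantities
$$h=\frac1n+\max_i(H_D)_{ii}+\max_i(H_M)_{ii},\qquad \Lambda=\{(K_D+1)h\}^{1/2},$$
$$\chi=\|(n^{-1}ee^T+H_M)VH_DV\|_{\rm op},\qquad \hat h=\frac{h}{1-\chi}.$$
Here $\chi$ is the largest canonical correlation between $VD$ and $(e,M)$. The matrix $X$ has full rank exactly when $\chi<1$. If $\chi=1$, define $\hat\tau$ and $S$ arbitrarily.

Throughout, $G$ is a standard normal variable with density $\phi$ and upper tail $\bar\Phi$, and $z_\alpha$ solves $2\bar\Phi(z_\alpha)=\alpha$.

## 3 The effective number of pairs

Define the population residuals and their scales by
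$$\epsilon=(I-H_D)\eta,\qquad u=(I-H_M)(\Delta-\bar\tau e),\qquad \sigma=\|\epsilon\|,\qquad \omega=\max(\|\epsilon\|,\|u\|).$$
With the population slopes in place of the fitted ones, the estimation error would be $W/n$, where $W=\sum_iV_i\epsilon_i$. Its variance $\sigma^2/n^2$ never exceeds $\|\eta\|^2/n^2$, the variance of the difference in means. We call
$$\kappa=\sigma^2/\max_i\epsilon_i^2$$
the *effective number of pairs*, with $\kappa=\infty$ if $\sigma=0$. Thus $1/\kappa$ is the largest share of $\operatorname{var}(W)$ due to one pair.

For comparison, Fogarty's conditions for a sequence of populations are as follows.

**Condition 1.** The averages over $i$ of the fourth powers of $\Delta_i$, $\eta_i$, $D_{ij}$ and $M_{ij}$ are bounded.

**Condition 2.** The dimensions $K_D$ and $K_M$ are fixed. After division by $n$, the quantities $e^T\Delta$, $\|\Delta\|^2$, $\|\eta\|^2$, $D^T\eta$ and $M^T\Delta$ converge, and $D^TD$ and $M^TM$ converge to invertible matrices.

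Call a sequence *regular* if both conditions hold and $\lim\sigma^2/n>0$. Under the two conditions the population slopes converge, and every entry of $\Delta,\eta,D,M$ is $O(n^{1/4})$. Hence
$$h=O(n^{-1/2}),\qquad \omega=O(n^{1/2}),\qquad \|\epsilon\|_\infty+\|u\|_\infty=O(n^{1/4}).\tag{1}$$
In a regular sequence $\kappa$ therefore grows at least as fast as $n^{1/2}$. Our coverage guarantees will need only a constant lower bound on $\kappa$.

## 4 Regression assisted estimators in finite samples

**Theorem 1.** *(i) For every $n$, every population, every $x\ge0$ and every $\gamma\in(0,1)$, the probability that $\chi<1$ and*
$$N|\hat\tau-\bar\tau|>x\sigma+\tfrac32\|\epsilon\|_\infty+\omega\{2(n-N)\hat h\log(2/\gamma)\}^{1/2}$$
*is at most $2\bar\Phi(x)+\gamma$.*

*(ii) If $\Lambda\to0$, then $n(\hat\tau-\bar\tau)=W+O_p(\Lambda\omega)$. If also $\sigma>0$ and $\Lambda\omega/\sigma\to0$, then $n(\hat\tau-\bar\tau)/\sigma$ converges in distribution to $G$ if and only if $\kappa\to\infty$.*

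Part (i) gives the Gaussian tail itself, with no multiplicative constant and no Berry–Esseen remainder. Part (ii) recovers Fogarty's Theorem 1. Indeed, under Conditions 1 and 2 the remainder is $o_p(n^{1/2})$ by (1), and $\sigma^2/n$ converges to his limiting variance. Replacing the population slope by its limit changes $W$ by a centred variable with variance $o(n)$.

When $\kappa$ stays bounded, the conventional interval can fail however large $n$ is. Take no covariates, let $\Delta_i=\eta_i=1$ in seven pairs, and let both vanish in the others, so that $\kappa=7$. The number $b$ of nonzero $Y_i$ is binomial$(7,1/2)$, and
$$n(\hat\tau-\bar\tau)=2b-7,\qquad n^2S^2=4b(n-b)/(n-1).$$
The interval $\hat\tau\pm1.96S$ misses whenever $b\le1$. Its coverage is thus at most $15/16$ for every $n\ge7$.

## 5 Neyman-style inference at every sample size

The bound in Theorem 1 involves unobserved quantities. We now give an interval that does not. Let $\hat\theta=\|\hat r\|_\infty/\|\hat r\|$, with $\hat\theta=0$ if $\hat r=0$. For constants $z\ge3/2$, $B$, $C$ and $\gamma\in(0,1)$, put
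$$\rho=B\{2\hat h\log(2/\gamma)\}^{1/2},\qquad c=z+C(\hat\theta^2+\hat h)^{1/2}+\rho(n-N)^{1/2},$$
and define
$$\mathcal I=[\hat\tau-\hat zS,\ \hat\tau+\hat zS],\qquad \hat z=c\left\{\frac{\nu}{N(1-\rho^2)-c^2}\right\}^{1/2}.\tag{2}$$
Set $\mathcal I=\mathbb R$ if $\chi=1$ or the denominator is not positive. Only the critical value differs from the conventional analysis.

Let $\Psi(z,\mu)=\operatorname{pr}(|G+\mu|>z)$, which increases strictly in $\mu\ge0$. For $k\ge1$ define
$$\psi(z,k)=\max_{j=1,2,\dots}2^{-j}\,\Psi\{z,\ j(k-j)^{-1/2}\},$$
where the factor $\Psi$ is read as $1$ when $j\ge k$.

**Theorem 2.** *The following hold for every $n$, all covariates and all potential outcomes.*

*(i) Let $\lambda=\phi(z)/\bar\Phi(z)$, $B\ge3$ and $C\ge z^2+7$. If $\kappa\ge9\lambda^2$, then*
$$\operatorname{pr}(\bar\tau\notin\mathcal I)\le2\bar\Phi(z)+\gamma .$$

*(ii) Let $k\ge1$, $0<\delta\le1/2$ and*
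$$\min(B,C)\ge z^2+7+\frac{4z\log(5/\delta)}{\delta}\left(\frac{k}{k+1-\lceil k\rceil}\right)^{1/2}.\tag{3}$$
*If $\kappa\ge k$, then*
$$\operatorname{pr}(\bar\tau\notin\mathcal I)\le\max\{2\bar\Phi(z),\ \psi(z,k)+\delta\}+\gamma .$$

For example, $z=2$, $B=3$, $C=11$ and $\gamma=0.004$ give at least 95% coverage whenever $\kappa\ge51$. Nothing is assumed about the treatment effects or the leverages.

The difficulty is that a large $\epsilon_i$ may be cancelled by $u_i$ and leave no trace in the data. This can happen under only one of the pair's two assignments. Under the other, the pair is exposed and the term $C\hat\theta$ widens the interval. The proof shows that the coverage gained in the second case pays for the coverage lost in the first.

The next result bounds the cost. In it, the dimensions and the constants $z,B,C,\gamma$ may depend on $n$.

**Theorem 3.** *Let $\omega>0$, $B\ge3$, $C\ge z^2+7$ and $\vartheta=(\|\epsilon\|_\infty+\|u\|_\infty)/\omega$. Suppose that*
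$$L_n=C(\vartheta+h^{1/2})/z+B\Lambda\{\log(2/\gamma)\}^{1/2}\to0 .$$
*Then $\hat z/z=1+O_p(L_n)$ and $n^2S^2=(\sigma^2+\|u\|^2)\{1+O_p(\vartheta+h)\}$.*

For fixed $z,B,C$ and $\gamma=\min(\Lambda,1/2)$, it suffices that $\vartheta\to0$ and $\Lambda\to0$. When the leverages are comparable across pairs, this permits $K_D(K_D+K_M)=o(n)$ and $K_M=o(n)$. The limit of $S^2$ agrees with Fogarty's Theorem 2, so the gain from including $M$ is retained.

## 6 How few effective pairs suffice

Fix $0<\alpha\le0.1$. For each integer $j\ge1$ with $2^j\alpha<1$, let $\mu_j>0$ solve $\Psi(z_\alpha,\mu_j)=2^j\alpha$. Define
$$k^*(\alpha)=\max_{j\ge1:\ 2^j\alpha<1}\left(j+\frac{j^2}{\mu_j^2}\right).$$

**Corollary 1.** *Take $k=k^*(\alpha)$, $z=z_\alpha+1/\log(n+1)$ and*
$$\gamma=\delta=\tfrac12\left[\alpha-\max\{2\bar\Phi(z),\psi(z,k)\}\right],$$
*and let $B$ and $C$ equal the right side of (3). Then $\mathcal I$ has coverage at least $1-\alpha$ for every $n$ and every population with $\kappa\ge k^*(\alpha)$. Along every regular sequence, $\hat z\to z_\alpha$ in probability.*

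No procedure can lower this threshold, even if only asymptotic coverage is required.

**Theorem 4.** *Fix a sequence of covariates satisfying Conditions 1 and 2. Let $\mathcal J_n$ be any intervals computed from the data, possibly with auxiliary randomization. Write $p_n(k)$ for the supremum of $\operatorname{pr}(\bar\tau\notin\mathcal J_n)$ over potential outcomes with $\kappa\ge k$.*

*(i) If $\mathcal J_n$ has length at most $\{2z_\alpha+o_p(1)\}S$ along every regular sequence, then $\limsup_np_n(k)>\alpha$ for every $1\le k<k^*(\alpha)$.*

*(ii) If $\mathcal J_n=\hat\tau\pm\{z+o_p(1)\}S$ along every regular sequence, then for every $k\ge1$,*
$$\liminf_np_n(k)\ge\max\{2\bar\Phi(z),\psi(z,k)\}.$$

An interval can therefore be valid over $\{\kappa\ge k\}$ and asymptotically as short as the conventional one if and only if $k\ge k^*(\alpha)$. Part (ii) shows that the bound in Theorem 2(ii) is sharp for every $z$ and $k$, apart from the slacks $\delta$ and $\gamma$.

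For $\alpha=0.05$, the roots $\mu_1,\dots,\mu_4$ are approximately $0.652$, $1.115$, $1.706$ and $2.802$. The corresponding values of $j+j^2/\mu_j^2$ are $3.35$, $5.22$, $6.09$ and $6.04$. The least favourable population thus has three large pairs, all of which are concealed with probability $1/8$. The table gives rounded thresholds at the usual levels.

| Confidence level | 90% | 95% | 99% |
|---|---|---|---|
| $k^*(\alpha)$ | 4.46 | 6.09 | 10.6 |
| Largest share $1/k^*(\alpha)$ | 22% | 16% | 9% |

The example in §4 has $\kappa=7$, so it is covered by Corollary 1 although the conventional 95% interval fails there. Since $k^*(\alpha)\ge\log_2(1/\alpha)-1$ and $\lambda^2=O\{\log(1/\alpha)\}$ at $z=z_\alpha$, the simpler condition in Theorem 2(i) is within a constant factor of the threshold at all levels.

## 7 Discussion

The threshold $k^*(\alpha)$ is sharp, but the constants $B$ and $C$ are not. With no covariates, $n=10^4$ and residuals of equal magnitude, the constants following Theorem 2 give $\hat z\approx2.17$. The correction is larger with covariates or heavier tails, and much larger under (3). In small experiments, or with high leverage, $\mathcal I$ may be the whole line. Smaller constants would be of practical value.

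The condition on $\kappa$ involves missing potential outcomes and cannot be verified from the data. Theorem 4 shows that it cannot be relaxed to any smaller bound. Finally, although coverage holds in any dimension, our length guarantee needs $\Lambda\to0$. We have not attempted to combine the correction with the debiased estimators that allow more covariates in asymptotic analyses.

## Appendix A. Facts and lemmas

We use two published inequalities.

**Fact 1** (Hoeffding's inequality; Pinelis, 1994, Theorem 3.5). Let $x_i$ be Euclidean vectors with $\sum\|x_i\|^2\le s^2$, and let $r>0$. Then $\operatorname{pr}(\|\sum V_ix_i\|>rs)\le2e^{-r^2/2}$. For scalars, each one-sided probability is at most $e^{-r^2/2}$.

**Fact 2** (Berry–Esseen inequality; Shevtsova, 2010). For $a\ne0$, the distribution functions of $\sum a_iV_i/\|a\|$ and $G$ differ by at most $\|a\|_\infty/\|a\|$.

The first lemma is a weighted analogue of one half of Tusnády's binomial inequality (see Carter and Pollard, 2004). Induction over the summands is the method of Bobkov et al. (2001) and Bentkus and Dzindzalieta (2015), who bound the tail by a constant multiple of $\bar\Phi$. We need the multiple to be one, and we pay with a shift.

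**Lemma 1.** *For $a\in\mathbb R^n$ and $x\ge0$,*
$$\operatorname{pr}\Big(\sum a_iV_i>x\|a\|+\tfrac32\|a\|_\infty\Big)\le\bar\Phi(x).$$

*Proof.* For $0\le t<1$, let $q(t)$ satisfy $\operatorname{pr}\{tV_1+(1-t^2)^{1/2}G>q(t)\}=\bar\Phi(x)$, with $G$ independent of $V_1$. Then $q(0)=x$, and $q\ge0$ by symmetry. Implicit differentiation gives
$$q'(t)=\frac{\tanh y}{1-t^2}-y,\qquad y=\frac{tq(t)}{1-t^2}\ge0 .$$
Over $y\ge0$ the right side is largest at $\tanh y=t$. Hence $q'(t)\le t/(1-t^2)-\operatorname{artanh}t$. Integrating the power series,
$$q(t)\le x+\sum_{m\ge1}\frac{m\,t^{2m+2}}{(m+1)(2m+1)}\le x+\frac{t^4}{6(1-t^2)}.\tag{4}$$

We may assume $a_1\ge\dots\ge a_n>0$. Put $s_m^2=\sum_{i\le m}a_i^2$ and $t_m=a_m/s_m\le m^{-1/2}$. Let $c_1=a_1$ and $c_m=c_{m-1}+s_mt_m^4/\{6(1-t_m^2)\}$. We claim that
$$\operatorname{pr}\Big(\sum_{i\le m}a_iV_i>y\Big)\le\bar\Phi\{(y-c_m)/s_m\}\qquad(y\ge0).$$
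This is immediate for $m=1$. For $y\le c_m$ it holds because the left side is at most $1/2$. For $y>c_m$ we have $y\pm a_m\ge0$, so by induction the left side is at most
$$\operatorname{pr}(s_{m-1}G+a_mV_m>y-c_{m-1}).$$
Dividing by $s_m$ and applying (4) with $t=t_m$ and $x=(y-c_m)/s_m$ proves the claim.

Finally, $c_m-c_{m-1}\le a_1(m-1)^{-3/2}/6$ and $\sum_{m\ge1}m^{-3/2}\le3$. Thus $c_n\le3a_1/2$. ∎

From here on, put
$$w=u+V\epsilon,\qquad P=VH_DV,\qquad \xi^2=\|Pw\|^2+\|H_Mw\|^2 .$$

**Lemma 2.** *(a) If $\chi<1$, then*
$$N(\hat\tau-\bar\tau)=W-e^TH_Aw,\qquad |e^TH_Aw|\le(n-N)^{1/2}\|H_Aw\|,\tag{5}$$
$$\|w\|^2=\|\hat r\|^2+N(\hat\tau-\bar\tau)^2+\|H_Aw\|^2,\tag{6}$$
$$\|H_Aw\|^2\le\xi^2/(1-\chi),\qquad \|w\|_\infty\le(\hat\theta^2+\hat h)^{1/2}\|w\|.\tag{7}$$

*(b) For $\gamma\in(0,1)$, $\operatorname{pr}\{\xi^2>2h\omega^2\log(2/\gamma)\}\le\gamma$.*

*(c) If $\Lambda\to0$, then $\chi=o_p(1)$, $n-N=O_p(K_D)$ and $\|H_Xw\|=O_p(h^{1/2}\omega)$. Both $N/n$ and $\nu/n$ equal $1+O_p(h)$.*

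*Proof.* (a) The vector $Y-\bar\tau e-w$ lies in the column space of $A$, and $e^Tw=W$. Also $\|H_Ae\|^2=n-N$. These facts give (5). They also give the orthogonal decomposition
$$w=\hat r+(\hat\tau-\bar\tau)(I-H_A)e+H_Aw,$$
which proves (6).

Suppose $U_1,U_2$ each have orthonormal columns, with $\|U_1^TU_2\|_{\rm op}\le\chi$, and let $U=(U_1,U_2)$. Then $U^TU\succeq(1-\chi)I$, so $U(U^TU)^{-1}U^T\preceq UU^T/(1-\chi)$. Consequently
$$H_A\preceq\frac{P+H_M}{1-\chi},\qquad H_X\preceq\frac{P+H_M+n^{-1}ee^T}{1-\chi}.\tag{8}$$
This proves the first part of (7) and shows that $(H_X)_{ii}\le\hat h$. Therefore $\|w\|_\infty\le\hat\theta\|\hat r\|+\hat h^{1/2}\|H_Xw\|$. The Cauchy–Schwarz inequality gives the second part.

(b) Since $H_D\epsilon=0$ and $H_Mu=0$, the variable $\xi$ is the norm of $(H_DVu,H_MV\epsilon)$. This vector has the form $\sum V_ix_i$ with fixed $x_i$, and
$$\sum\|x_i\|^2=\sum\{(H_D)_{ii}u_i^2+(H_M)_{ii}\epsilon_i^2\}\le h\omega^2 .$$
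Fact 1 applies.

(c) Bounding the operator norm by the Frobenius norm,
$$E(\chi^2)\le E\operatorname{tr}\{(n^{-1}ee^T+H_M)P\}\le K_Dh .$$
Moreover $E(e^TPe)=K_D$, $E(\xi^2)\le h\omega^2$ and $E(W^2/n)\le h\omega^2$. Taking traces gives $K_D+K_M+1\le nh$. The claims follow from (8) and Markov's inequality. ∎

The third lemma is the main step. When $u=0$, $\|w\|$ is constant and bounds of this kind go back to Efron (1969). For general $u$, the norm is random and is correlated with $W$.

**Lemma 3.** *For arbitrary $u,\epsilon\in\mathbb R^n$, let*
$$\mathcal G=\{|W|\le z\|w\|+C\|w\|_\infty\}\cap\{\omega\le B\|w\|\}.$$
*Under the hypotheses of Theorem 2(i), $\operatorname{pr}(\mathcal G^c)\le2\bar\Phi(z)$. Under those of Theorem 2(ii), $\operatorname{pr}(\mathcal G^c)\le\max\{2\bar\Phi(z),\psi(z,k)+\delta\}$.*

*Proof.* If $\sigma=0$, then $\mathcal G$ always occurs. Otherwise rescale so that $\sigma=1$, and put $\theta=\|\epsilon\|_\infty=\kappa^{-1/2}$.

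Let $b_i=|u_i|+|\epsilon_i|$. For each pair, fix a value of $V_i$ that makes $|w_i|=b_i$, and call the pair *exposed* if it receives that value. Pairs are exposed independently with probability $1/2$.

For a set $L$ of pairs, let $\epsilon_L,u_L$ be the restrictions to $L$, extended by zeros. Put
$$\omega_L=\max(\|\epsilon_L\|,\|u_L\|),\qquad Q_L=\sum_{i\in L}V_i\epsilon_iu_i .$$
We have $w^TV\epsilon_L=\|\epsilon_L\|^2+Q_L$ and $w^Tu_L=\|u_L\|^2+Q_L$. Applying Cauchy–Schwarz to whichever has the larger norm,
$$\omega_L\|w\|\ge\omega_L^2+Q_L.\tag{9}$$

**Case (i).** Here $\lambda\theta\le1/3$. Since $\lambda>z$, also $z\theta\le1/3$. Order the pairs so that $b_1\ge\dots\ge b_n$, and let $\beta_i=\min(b_i,\theta)$. Then $\beta_1=\theta$ and $|\epsilon_i|\le\beta_i$. Let $J$ be the index of the first exposed pair. If there is none, set $J=n+1$, with $b_{n+1}=\beta_{n+1}=0$.

*Step 1: condition on $J=j$.* The signs in $L=\{i:i>j\}$ remain independent and uniform, and $\|w\|_\infty\ge b_j$. Put $t=\max(1,\|u_L\|)$. Then $t\ge\omega_L$ and $\omega_L^2/t\ge\|\epsilon_L\|^2$, so (9) gives
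$$\|w\|\ge\|\epsilon_L\|^2+Q_L/t\ge1-\theta\sum_{i\le j}\beta_i+Q_L/t .$$
The event $\mathcal E=\{W>z\|w\|+C\|w\|_\infty\}$ therefore implies
$$\sum_{i\in L}a_iV_i>z+Cb_j-\tfrac43\sum_{i\le j}\beta_i,\qquad a_i=\epsilon_i(1-zu_i/t).\tag{10}$$
For $i\in L$ we have $|\epsilon_i|\le\beta_j$ and $|a_i|\le|\epsilon_i|+z\theta|u_i|\le b_j$. Thus
$$\|a\|\le1+z\beta_j\le4/3,\qquad \|a\|_\infty\le b_j .$$
Let $y=3\beta_j-\frac43\sum_{i<j}\beta_i$. Because $C\ge z^2+7\geq z^2+4+\frac32+\frac43$ and $b_j\ge\beta_j$, the threshold in (10) is at least
$$(z+y)(1+z\beta_j)+\tfrac32b_j .$$
If $z+y\ge0$, Lemma 1 and the log-concavity of $\bar\Phi$ give
$$\operatorname{pr}(\mathcal E\mid J=j)\le\bar\Phi(z)e^{-\lambda y}.\tag{11}$$
If $z+y<0$, then (11) holds trivially, because $\bar\Phi(z)e^{\lambda z}\ge1$ for $z\ge3/2$. Indeed, this function exceeds $1.2$ at $z=3/2$, and its logarithm has derivative $z\lambda'(z)>0$.

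*Step 2: average over $J$.* We have $\operatorname{pr}(J=j)=2^{-j}$ for $j\le n$ and $\operatorname{pr}(J=n+1)=2^{-n}$. Summing (11) gives $\operatorname{pr}(\mathcal E)\le\bar\Phi(z)R_1$, where
$$R_{n+1}=1,\qquad R_j=\tfrac12e^{-3\lambda\beta_j}+\tfrac12e^{4\lambda\beta_j/3}R_{j+1}.$$
The function $f(x)=(e^{-3x}+e^{4x/3})/2$ is convex, with $f(0)=1$ and $f(1/3)<0.964$. Hence $f(x)\le1-x/10$ on $[0,1/3]$. Backward induction gives $R_j\le1$ for all $j$, and then $R_1\le1-\lambda\theta/10$. Applying the same argument to $(-u,-\epsilon)$ yields
$$\operatorname{pr}(|W|>z\|w\|+C\|w\|_\infty)\le2\bar\Phi(z)-\phi(z)\theta/5.\tag{12}$$

*Step 3: control the scale.* Take $L$ to be all pairs in (9). Since $\omega\ge1$, the event $\|w\|<\omega/3$ implies $Q_L/\omega<-2/3$. The coefficients of $Q_L/\omega$ have norm at most $\theta$, so by Fact 1 this has probability at most $\exp\{-2/(9\theta^2)\}$.

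The function $\theta^{-1}\exp\{-2/(9\theta^2)\}$ increases on $(0,2/3)$. Also $\lambda\ge1.9$ for $z\ge3/2$. Therefore
$$\theta^{-1}\exp\{-2/(9\theta^2)\}\le3\lambda e^{-2\lambda^2}\le\phi(\lambda)/5\le\phi(z)/5 .$$
The middle inequality is $15(2\pi)^{1/2}\lambda e^{-3\lambda^2/2}\le1$, whose left side decreases for $\lambda\ge1.9$ and is below $0.32$ at $1.9$. Adding this probability to (12) completes case (i).

**Case (ii).** Put
$$s_0=\{(k+1-\lceil k\rceil)/k\}^{1/2}\le1,\qquad r=\{2\log(5/\delta)\}^{1/2}\ge2,\qquad t=\frac{\delta s_0}{2zr}.$$
By (3), $Ct\ge r$ and $B\ge1+1/t$. Since $\omega\le\|w\|+1$, the inequality $\omega\le B\|w\|$ holds whenever $\|w\|\ge t$.

Call a pair *large* if $|\epsilon_i|>t$, and let $m$ be the number of large pairs. If $m=0$, then $\theta\le t\le1/(8z)\le1/(3\lambda)$, using $\lambda\le z+1/z$. Case (i) then applies. Suppose that $m\ge1$.

If some large pair is exposed, then $\|w\|\ge\|w\|_\infty>t$, and $\mathcal G^c$ requires $|W|>Ct\ge r$. By Fact 1, this contributes at most $2\delta/5$ to $\operatorname{pr}(\mathcal G^c)$.

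With probability $2^{-m}$, no large pair is exposed. If $m\ge k$, this probability is at most $\psi(z,k)$, and the proof is complete.

If $m<k$, condition on that event. Let $L$ be the set of remaining pairs and $s=\|\epsilon_L\|$. Since $\epsilon_i^2\le1/k$, we have $s^2\ge1-m/k\ge s_0^2$. Also $W=b+\sum_{i\in L}V_i\epsilon_i$ for a constant $b$ with
$$|b|/s\le m(k-m)^{-1/2}.$$
The coefficients of $Q_L/\omega_L$ have norm at most $t$. By (9) and Fact 1, outside an event of conditional probability $\delta/5$,
$$\|w\|\ge s-rt\ge t .$$
In that case $\mathcal G^c$ requires $|W|>z(s-rt)$. The function $\Psi$ is 1-Lipschitz in its first argument, so Fact 2 bounds the conditional probability of this last event by
$$\Psi\{z,m(k-m)^{-1/2}\}+(zr+2)t/s_0\le\Psi\{z,m(k-m)^{-1/2}\}+\delta .$$
Collecting terms and using $2^{-m}\le1/2$,
$$\operatorname{pr}(\mathcal G^c)\le\frac{2\delta}5+\psi(z,k)+\frac12\left(\frac\delta5+\delta\right)=\psi(z,k)+\delta .\qquad∎$$

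## Appendix B. Proof of Theorem 1

Lemma 1 and symmetry give $|W|\le x\sigma+\frac32\|\epsilon\|_\infty$ outside an event of probability at most $2\bar\Phi(x)$. Combining this with (5), (7) and Lemma 2(b) proves part (i).

For part (ii), (5) and Lemma 2(c) give $N(\hat\tau-\bar\tau)=W+O_p(\Lambda\omega)$. Replacing $N$ by $n$ adds $O_p(h\omega)$, which is of no larger order.

If $\kappa\to\infty$, then $W/\sigma$ is asymptotically standard normal by Fact 2. Conversely, Fact 1 makes the fourth powers of $W/\sigma$ uniformly integrable. Convergence to $G$ thus forces $E(W/\sigma)^4\to3$. But
$$E(W/\sigma)^4=3-2\sum\epsilon_i^4/\sigma^4\le3-2/\kappa^2,$$
so $\kappa\to\infty$. ∎

## Appendix C. Proof of Theorem 2

We reserve probability $\gamma$ for the error in the fitted slopes, in the spirit of Berger and Boos (1994). By Lemmas 2(b) and 3, it suffices to show that $\bar\tau\in\mathcal I$ whenever $\mathcal G$ occurs and $\xi^2\le2h\omega^2\log(2/\gamma)$. We may assume $\mathcal I\ne\mathbb R$.

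By (7) and $\omega\le B\|w\|$, we have $\|H_Aw\|\le\rho\|w\|$. Then (5) and (7) give
$$N|\hat\tau-\bar\tau|\le z\|w\|+C\|w\|_\infty+\rho(n-N)^{1/2}\|w\|\le c\|w\| .$$
Substituting both bounds into (6) gives $(1-\rho^2-c^2/N)\|w\|^2\le\|\hat r\|^2=\nu NS^2$. Hence
$$(\hat\tau-\bar\tau)^2\le\frac{c^2\|w\|^2}{N^2}\le\frac{c^2\nu S^2}{N(1-\rho^2)-c^2}=\hat z^2S^2 .\qquad∎$$

## Appendix D. Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* The hypothesis implies $\vartheta\to0$ and $\Lambda\to0$. We have
$$\|w\|^2=\sigma^2+\|u\|^2+2\sum V_i\epsilon_iu_i,$$
and the sum has mean zero and variance at most $\vartheta^2\omega^4$. Since $\hat r=w-H_Xw$, Lemma 2(c) gives
$$\|\hat r\|^2=(\sigma^2+\|u\|^2)\{1+O_p(\vartheta+h)\},\qquad \|\hat r\|_\infty\le\vartheta\omega+O_p(h^{1/2}\omega).$$
The first relation and Lemma 2(c) prove the claim about $S^2$. Together the two relations give $\hat\theta=O_p(\vartheta+h^{1/2})$.

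By Lemma 2(c), $\hat h=O_p(h)$, and both $\rho$ and $\rho(n-N)^{1/2}$ are $O_p(L_n)$. Thus $c/z=1+O_p(L_n)$. As $C\ge z^2$, we also have $c^2/N=O_p(z^2h)=O_p(L_n^2)$. Substitution into (2) completes the proof. ∎

*Proof of Corollary 1.* Consider the $j$th term of $\psi\{z,k^*(\alpha)\}$.

If $2^j\alpha<1$, its shift is finite and at most $\mu_j$. The term is then at most $\alpha$ at $z=z_\alpha$, and it has a strictly negative derivative in $z$.

If $2^j\alpha>1$, the term is at most $2^{-j}$. These terms are bounded away from $\alpha$, uniformly in $j$.

If $2^j\alpha=1$, then $j\ge4$ and $\mu_{j-1}<z_\alpha\le(2j\log2)^{1/2}\le j-1$. Hence $k^*(\alpha)>j$, and the term is strictly below $\alpha$ at $z=z_\alpha$.

It follows that $\delta\ge c_\alpha/\log(n+1)$ for some $c_\alpha>0$. Theorem 2(ii) now gives coverage at least $1-\alpha$. Both $B$ and $C$ are $O(\log n\log\log n)$. Along a regular sequence, (1) gives $\vartheta+\Lambda=O(n^{-1/4})$, so $L_n\to0$ and Theorem 3 applies. ∎

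## Appendix E. Proof of Theorem 4

We construct two populations that produce the same data with probability $2^{-j}$. The device is that of Bahadur and Savage (1956); Chen and Feng (2026, Theorem 2) use a related confounding of effects with levels in paired designs.

Any $(\Delta,\eta)$ is realized by giving the members of pair $i$ the common effect $\Delta_i$ and the levels $\pm\eta_i/2$. The observed responses are then $\pm Y_i/2$, so the data reduce to $(V,Y)$.

*The first population.* Draw $\eta_1,\eta_2,\dots$ independently from the standard normal distribution. Independently draw a centred normal variable $\Theta$ with variance $v$, and put $\Delta_i=\Theta/n^{1/2}$.

This sequence is almost surely regular. The strong law handles the moments of $\eta$. The coordinates of $D^T\eta/n$ are centred Gaussian with variance $O(1/n)$, so they tend to zero almost surely. Thus $\sigma^2/n\to1$ and $\kappa\to\infty$. By dominated convergence, the assumptions on $\mathcal J_n$ also hold under the joint law of population and assignment.

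Given $(\Theta,V)$, the $Y_i$ are independent normal variables with mean $\bar\tau$ and variance one. Hence $(\hat\tau-\bar\tau)/S$ has Student's distribution on $\nu$ degrees of freedom whenever $\chi<1$. Also $nS^2\to1$ in probability.

*The second population.* Fix $j\ge1$ and $a>0$ with $j+a^{-2}>k$. Let $g$ be the indicator vector of the first $j$ pairs, and put
$$\Delta'=\Delta+an^{1/2}g,\qquad \eta'=\eta-an^{1/2}g .$$
Then $\bar\tau'=\bar\tau+ja/n^{1/2}$. Since $\|H_Dg\|\le jh^{1/2}\to0$ and $\|H_D\eta\|=O_p(1)$,
$$\|\epsilon'\|^2/n\to1+ja^2,\qquad \|\epsilon'\|_\infty^2/n\to a^2$$
in probability. Thus $\kappa'\to j+a^{-2}>k$. The average noncoverage under either population is therefore at most $p_n(k)+o(1)$.

On the event $\mathcal H=\{V_1=\dots=V_j=1\}$, which has probability $2^{-j}$, the two populations yield identical data.

*Proof of (ii).* Under the first population, the noncoverage tends to $2\bar\Phi(z)$. Under the second, the probability that $\mathcal H$ occurs and the interval misses tends to $2^{-j}\Psi(z,ja)$. Let $a$ increase to $(k-j)^{-1/2}$, or to infinity if $j\ge k$, and maximize over $j$.

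*Proof of (i).* Suppose $\limsup_np_n(k)\le\alpha$. Since $k<k^*(\alpha)$, we can choose $j$ and $a$ with $j+a^{-2}>k$ and $ja>\mu_j$. Then $2^{-j}\Psi(z_\alpha,ja)>\alpha$.

Work under the first population, and put $\beta=v/(1+v)$. The map
$$T(y)=n^{1/2}(y-\beta\bar Y)/\beta^{1/2}$$
sends $\bar\tau$ to a standard normal variable $U$ that is independent of the data and of any auxiliary randomization. Let $m_n$ be the midpoint of $T(\mathcal J_n)$, taken as zero if this interval is empty or unbounded. Put $z'=z_\alpha/\beta$, which exceeds $z_\alpha/\beta^{1/2}$.

By the length assumption, $T(\mathcal J_n)\subset[m_n-z',m_n+z']$ with probability tending to one. Conditioning on the data gives
$$E\,\Psi(z',|m_n|)\le\alpha+o(1).$$
For $0<t<ja$, monotonicity of $\Psi$ therefore implies
$$\limsup_n\operatorname{pr}(|m_n|>t)\le\frac{\alpha-\Psi(z',0)}{\Psi(z',t)-\Psi(z',0)}=:\varepsilon(v,t).$$
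For fixed $t$, $\varepsilon(v,t)\to0$ as $v\to\infty$.

On $\mathcal H$ the second population yields the same interval, while $T(\bar\tau')=U+ja/\beta^{1/2}$. Restricting to $\mathcal H\cap\{|m_n|\le t\}$ and using the independence of $U$,
$$\liminf_np_n(k)\ge\{2^{-j}-\varepsilon(v,t)\}\,\Psi(z',ja-t).$$
Let $v\to\infty$ and then $t\to0$. The right side tends to $2^{-j}\Psi(z_\alpha,ja)>\alpha$, a contradiction. ∎
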